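# The inexact fixed matrix iteration with two or more inner steps can fail to converge in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract** The inexact fixed matrix iteration of Y. Lei (Numer. Algor. 69, 227–251, 2015) solves linear inequalities by applying $s$ steps of LSQR to each subproblem of Dax's fixed matrix iteration. We ask for which $s$ its convergence is independent of the size and conditioning of the system. In exact arithmetic and without an inner tolerance, the only finite value is $s=1$. For every $s\ge2$ we construct a consistent system on $\ell^2$ for which the residual never falls below $4/5$ of its initial norm. In finite dimensions, any prescribed finite set of values $s\ge 2$ can stagnate arbitrarily long on one system, while all other values converge with factor at most $3/4$. If a least squares solution exists, a positive inner tolerance restores convergence of the residuals, with a rate independent of size and conditioning.

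**Keywords** Linear inequalities · Inexact fixed matrix iteration · Krylov subspace · LSQR method · Stagnation · Hilbert space

## 1 Introduction

Let $A\neq0$ be a real matrix and $b$ a real vector or, more generally, let $A$ be a bounded operator on $\ell^2$ and $b\in\ell^2$. A least squares (LS) solution of

$$Ax\ge b \tag{1.1}$$

is a minimizer of the convex function $f(x)=\|(b-Ax)_+\|^2$. Throughout, $\|\cdot\|$ is the 2-norm or the operator norm it induces, and arithmetic is exact.

Newton-type methods for this problem [1, 8] work with a submatrix of $A$ that changes between iterations. The fixed matrix (FM) iteration of Dax [4] keeps all of $A$. Lei [12] truncated its subproblem by LSQR [14], which gives the following method.

**Algorithm IFM($s$)** (Lei [12])
Choose $x_1$. For $k=1,2,\dots$, do the following.

*Step 1:* Set $y_k=(b-Ax_k)_+$.

*Step 2:* Let $u_k$ minimize $\|Au-y_k\|$ over
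$$\mathcal K_s=\operatorname{span}\{A^Ty_k,(A^TA)A^Ty_k,\dots,(A^TA)^{s-1}A^Ty_k\}.$$

*Step 3:* Set $x_{k+1}=x_k+u_k$.

Algorithm FM minimizes over all $u$ in Step 2. For matrices, Lei proved that $y_k$ tends to the optimal residual for every $s$. Hybrid methods based on active set prediction were later developed in [13].

These methods are meant for large problems, such as those of image reconstruction, which may be very ill-conditioned. One therefore wants a bound that involves neither the dimension nor a condition number. Both extreme methods, IFM(1) and FM, have one. If $x^*$ is an LS solution, then

$$f(x_k)-f(x^*)\le 4\|A\|^2\|x_1-x^*\|^2/k. \tag{1.2}$$

The argument is familiar from projection methods [2]: the distance to $x^*$ does not increase. However, that distance is $\|x-x^*\|$ for IFM(1) and $\|A(x-x^*)\|$ for FM. *Does any such bound hold for the methods in between?*

There are reasons to expect one. For linear equations, restarted LSQR satisfies (1.2) for every $s$, because conjugate gradients reduce the Euclidean error [10]. For strongly convex functions, the rate bounds of Chouzenoux and Pesquet [3] for majorize-minimize methods place intermediate subspaces between the gradient direction and the whole space. On the other hand, the iteration counts reported in [12] are not monotone in $s$.

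In this paper we show that the answer is negative for every finite $s\ge2$.

- For each finite set $S\subset\{2,3,\dots\}$ there are consistent systems of fixed size on which IFM($s$) stagnates arbitrarily long exactly when $s\in S$ (Theorem 2).
- For each $s\ge2$ there is a consistent system on $\ell^2$ on which the stagnation is permanent (Theorem 3).
- The inner stopping test, used in [12] to save work, removes the failure. With a fixed positive tolerance, a bound like (1.2) holds with a smaller exponent whenever an LS solution exists (Theorem 1).

Theorem 2 is in the spirit of the prescribed GMRES convergence curves of [7], and of Embree's examples [6] in which a longer restart does worse. Theorem 3 recalls Hundal's counterexample for alternating projections [11]. There the distance between successive iterates still tends to zero and only norm convergence fails, whereas here the objective has the wrong limit. The regularizing effect of stopping an inner conjugate gradient iteration is known for Newton's method [9].

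The paper is arranged as follows. Section 2 collects properties of the LSQR step. Section 3 treats the inner tolerance, Sections 4 and 5 contain the two constructions, and Section 6 concludes.

## 2 The LSQR step

Put $d_k=\|Au_k\|$. The vector $Au_k$ is the orthogonal projection of $y_k$ onto a subspace containing $AA^Ty_k$, and $0\le y_{k+1}\le(y_k-Au_k)_+$. Hence, as in [12],

$$f(x_{k+1})\le f(x_k)-d_k^2,\qquad \|A^Ty_k\|\le\|A\|d_k. \tag{2.1}$$

The next identity goes back to Hestenes and Stiefel [10].

**Lemma 1** *Let $u^{(l)}$ be the LSQR iterates for $\min\|Au-y\|$, with $u^{(0)}=0$. Put $r^{(l)}=y-Au^{(l)}$ and $h_l=A^Tr^{(l)}$. If $h_0,\dots,h_{i-1}$ are nonzero, then they are orthogonal and*

$$u^{(i)}=\sum_{l=0}^{i-1}\frac{\|r^{(l)}\|^2-\|r^{(i)}\|^2}{\|h_l\|^2}\,h_l .$$

*Proof* Since $h_l\in\mathcal K_{l+1}$ and $h_l\perp\mathcal K_l$, these vectors form an orthogonal basis of $\mathcal K_i$. From $Au^{(l)}\perp r^{(l)}$ and $r^{(i)}\perp r^{(l)}-r^{(i)}$ we get
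$$\langle u^{(i)},h_l\rangle=\langle r^{(l)}-r^{(i)},r^{(l)}\rangle=\|r^{(l)}\|^2-\|r^{(i)}\|^2. \qquad\square$$

Our examples are built in the following *diagonal model*. Let $\Lambda$ be diagonal with entries in $(0,1]$. Take affine functions $\ell_i(w)=\langle n_i,w\rangle-c_i$, called *rows*, with

$$c_i\ge0,\qquad \sum_i c_i^2<\infty,\qquad \sum_i n_in_i^T\preceq I .$$

Given $w_1$, define

$$y_k=(\ell_i(w_k)_+)_i,\qquad g_k=\sum_i\ell_i(w_k)_+\,n_i,\qquad w_{k+1}=w_k-\varphi_k(\Lambda)g_k. \tag{2.2}$$

Here $\varphi_k(\Lambda)g_k$ is the orthogonal projection of $g_k$ onto $\operatorname{span}\{\Lambda g_k,\dots,\Lambda^sg_k\}$. Thus $\varphi_k$ is a polynomial of degree at most $s$ with $\varphi_k(0)=0$. A coordinate at which $g_k$ vanishes does not move.

Let $G$ have the rows $n_i^T$ and let $\Delta=w_k-w_{k+1}$. Since $\|G\|\le1$ and $\langle g_k,\Delta\rangle=\|\Delta\|^2$,

$$\|y_{k+1}\|^2\le\|y_k-G\Delta\|^2\le\|y_k\|^2-\|\Delta\|^2 .$$

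If $\|y_1\|\le1$, it follows that

$$\|g_k\|\le\|y_k\|\le1,\qquad \sum_{l=k}^{k+t-1}\|w_{l+1}-w_l\|\le\sqrt t. \tag{2.3}$$

The model becomes an instance of IFM when we append inequalities that are never violated.

**Lemma 2** *Suppose that $\sum_i n_in_i^T+\sum_l\tilde n_l\tilde n_l^T=I$. Suppose also that $\langle\tilde n_l,w_k\rangle\le\tilde c_l$ for all iterates under consideration, where $\tilde c_l\ge0$ and $\sum\tilde c_l^2<\infty$. Let $U$ have the rows $-n_i^T,-\tilde n_l^T$, let $b$ have the entries $-c_i,-\tilde c_l$, and put $A=U\Lambda^{1/2}$.*

*Then $A^TA=\Lambda$, and $x=0$ solves (1.1). Moreover, $x_k=\Lambda^{-1/2}w_k$ are iterates of IFM($s$), with $f(x_k)=\|y_k\|^2$, provided $\|x_1\|<\infty$.*

*Proof* We have $U^TU=I$, $b\le0$ and $U^T(b-Ax_k)_+=-g_k$. So Step 2 minimizes $\|\Lambda^{1/2}u+g_k\|$, where $\Lambda^{1/2}u$ ranges over $\operatorname{span}\{\Lambda g_k,\dots,\Lambda^sg_k\}$. □

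The *weight* of an eigenvalue of $\Lambda$ in $g$ is the norm of the component of $g$ in its eigenspace. The eigenvalue is *present* if its weight is positive.

**Lemma 3** *Let $\|g\|\le1$, and let $\varphi$ be the polynomial associated with $g$ in (2.2).*

1. *If at most $s$ eigenvalues are present, then $\varphi=1$ at each of them. If $s=2$ and exactly three eigenvalues $\lambda'<\lambda<1$ are present, then $\varphi(\lambda)>1$ and $\varphi(\lambda')>0$.*
2. *Let $\mu_1,\dots,\mu_t$, with $t\le s$, be distinct eigenvalues of weight at least $\tau>0$. If all other eigenvalues present are at most $\eta$, then $|\varphi(\mu_i)-1|\le K\eta/\tau^2$.*
3. *Let $\mu_1,\dots,\mu_s$ be distinct eigenvalues of weight at least $\tau>0$. Then $|\varphi(\lambda)|\le K\lambda\|\varphi(\Lambda)g\|/\tau$ for $0\le\lambda\le1$.*

*The constant $K$ depends only on the $\mu_i$. In part 2, $K=1$ if $t=1$ and $\mu_1=1$.*

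*Proof* Put $q=1-\varphi$. Then $\|q(\Lambda)g\|\le1$ and $q(\Lambda)g\perp\Lambda^lg$ for $1\le l\le s$.

1. The first claim follows by interpolation. For the second, consider the numbers $\mu\,q(\mu)\,(\text{weight of }\mu)^2$ for $\mu=\lambda',\lambda,1$. They form a nonzero vector orthogonal to $(1,1,1)$ and $(\lambda',\lambda,1)$, so they alternate strictly in sign. Hence $q$ has one zero in $(\lambda',\lambda)$ and one in $(\lambda,1)$. As $q(0)=1$, we get $q(\lambda)<0$ and $q(\lambda')<1$.

2. Let $\pi(\lambda)=\lambda\prod_{l\ne i}(\lambda-\mu_l)$, so that $|\pi(\lambda)|\le\lambda$ on $[0,1]$. The relation $\langle q(\Lambda)g,\pi(\Lambda)g\rangle=0$ gives $|q(\mu_i)\pi(\mu_i)|\tau^2\le\eta$.

3. The polynomial $\varphi(\lambda)/\lambda$ has degree less than $s$, and its modulus at $\mu_i$ is at most $\|\varphi(\Lambda)g\|/(\mu_i\tau)$. Apply Lagrange interpolation. □

Both constructions rest on the contrast between parts 1 and 3. If few eigenvalues are present, LSQR moves freely along directions with tiny singular values. A few additional components, however small, freeze every direction whose singular value is small enough.

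## 3 The IFM iteration with an inner tolerance

In the experiments of [12], LSQR may stop before step $s$. We consider any implementation that takes at least one and at most $s$ inner steps, and stops no later than the first $i\ge1$ for which

$$\|A^Tr^{(i)}\|\le\epsilon\|A\|\,\|r^{(i)}\|. \tag{3.1}$$

This includes the strategy of [12]. The estimates (2.1) remain valid. If $A^Ty_k=0$, then $x_k$ is an LS solution and we take $u_k=0$.

**Theorem 1** *Suppose that $f$ has a minimizer $x^*$, and put $y^*=(b-Ax^*)_+$. Let $\epsilon>0$ and $\Gamma=\sqrt{s-1}/\epsilon$. Every implementation as above satisfies*

$$\|y_k-y^*\|^2\le f(x_k)-f(x^*)\le4\|A\|^2\|x_1-x^*\|^2\,k^{-1/(1+4\Gamma)} .$$

*In particular, IFM(1) satisfies (1.2).*

*Proof* Since $A^Ty^*=0$, we have $\langle y^*,y_k\rangle\ge\langle y^*,b-Ax_k\rangle=\|y^*\|^2$. This gives the first inequality.

Put $e_k=x^*-x_k$. The vector $Au_k$ is also the projection of $y_k-y^*$. The scalar inequality $(a_+-c_+)(a-c)\ge(a_+-c_+)^2$ therefore yields

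$$\langle A^Ty_k,e_k\rangle=\langle y_k-y^*,Ae_k\rangle\ge\|y_k-y^*\|^2\ge d_k^2. \tag{3.2}$$

Write $u_k=u'+u''$, where $u'=d_k^2h_0/\|h_0\|^2$ is the term $l=0$ in Lemma 1. By (3.2), $\|e_k-u'\|\le\|e_k\|$. For $1\le l<i$ the test (3.1) failed, and

$$0\le\|r^{(l)}\|^2-\|r^{(i)}\|^2\le\min\{d_k^2,\|r^{(l)}\|^2\}\le d_k\|r^{(l)}\| .$$

So $u''$ is a sum of at most $s-1$ orthogonal vectors, each of norm at most $d_k/(\epsilon\|A\|)$. It follows that $\|A\|\|e_k\|\le\rho_k$, where

$$\rho_1=\|A\|\|e_1\|,\qquad \rho_{k+1}=\rho_k+\Gamma d_k .$$

We finish by the argument used for greedy algorithms in [5, 15]. Assume $\rho_1>0$ and put $F_k=(f(x_k)-f(x^*))/4$. Convexity and (2.1) give

$$F_k\le\rho_kd_k/2,\qquad F_{k+1}\le F_k-d_k^2/4 .$$

Hence $F_{k+1}\le F_k\exp(-d_k/(2\rho_k))$, while $\rho_{k+1}\le\rho_k\exp(\Gamma d_k/\rho_k)$. Thus $F_k^{2\Gamma}\rho_k$ is nonincreasing.

The numbers $t_k=F_k/\rho_k^2$ satisfy $t_{k+1}\le t_k(1-t_k)$. Also $t_1\le1/4$, because $f(x_1)\le\|y^*+Ae_1\|^2\le f(x^*)+\rho_1^2$. Therefore $t_k\le1/k$, and

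$$F_k^{1+4\Gamma}=t_k\,(F_k^{2\Gamma}\rho_k)^2\le\rho_1^{2(1+4\Gamma)}/k. \qquad\square$$

*Remark 1* For Algorithm FM applied to a matrix, $\langle Au_k,Ae_k\rangle=\langle y_k,Ae_k\rangle$. By (3.2), $\|Ae_k\|$ is then nonincreasing, and $F_k\le\|Ae_1\|d_k/2$. The same recursion with $\Gamma=0$ gives (1.2).

## 4 Stagnation for a prescribed set of inner iteration counts

From now on no inner tolerance is used.

**Theorem 2** *Let $S$ be a nonempty finite subset of $\{2,3,\dots\}$ and let $p=\max S$. There is $c>0$ with the following property. For every sufficiently small $\sigma>0$ there are a consistent system (1.1) and a starting vector $x_1$ such that:*

1. *the system has $2p+1$ unknowns and at most $3p+1$ inequalities, and the extreme singular values of $A$ are $1$ and $\sigma$;*
2. *$\|y_1\|=1$, and $x_1$ is within distance $2$ of a solution;*
3. *for $s\notin S$, and for Algorithm FM, $\|y_k\|\le(3/4)^{k-1}$ for all $k$;*
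4. *for $s\in S$, $\|y_k\|\ge c$ for all $k\le c/\sigma^2$.*

*Proof* All constants below depend only on $S$. Write $w=(\xi,\zeta,z)\in\mathbb R\times\mathbb R^p\times\mathbb R^p$. Put $J=\operatorname{diag}(1,\dots,p)$, $h=(1,\dots,1)^T/(2\sqrt p)$, and

$$\Lambda=\operatorname{diag}(1,\ \sigma^2J,\ J/p),\qquad n_0=(\tfrac12,h,0),\qquad w_1=(2,0,0).$$

The first row is $\ell_0(w)=\langle n_0,w\rangle$.

Let $v_t$ be the projection of $n_0$ onto $\operatorname{span}\{\Lambda n_0,\dots,\Lambda^tn_0\}$. While only $\ell_0$ is positive, IFM($t$) subtracts $\ell_0(w_k)v_t$ from $w_k$. This multiplies $\ell_0$ by $1-\|v_t\|^2$, and

$$\tfrac12=\|n_0\|^2\ge\|v_t\|^2\ge\frac{\langle n_0,\Lambda n_0\rangle^2}{\|\Lambda n_0\|^2}\ge\langle n_0,\Lambda n_0\rangle\ge\tfrac14. \tag{4.1}$$

For $t\ge p+1$ we have $v_t=n_0$, which is also the direction used by FM.

We claim that $v_1,\dots,v_{p+1}$ have linearly independent limits as $\sigma\to0$. For $t\le p+1$, the space defining $v_t$ is spanned by $\Lambda n_0$ and the vectors $\sigma^{-2l}\Lambda^l(I-\Lambda)n_0$ with $1\le l<t$. These tend to the independent vectors $(\frac12,0,0)$ and $(0,J^lh,0)$. So $v_t\to(\frac12,\Pi_{t-1}h,0)$, where $\Pi_l$ projects onto $\operatorname{span}\{Jh,\dots,J^lh\}$ and $\Pi_0=0$.

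The differences $\Pi_lh-\Pi_{l-1}h$, $1\le l\le p$, are mutually orthogonal. If one of them vanished, then $r=h-\Pi_{l-1}h$ would be orthogonal to $Jr$, and hence zero. This contradicts the independence of $h,\dots,J^{l-1}h$, and the claim follows.

Consequently there are vectors $e_s\in\mathbb R^{1+p}\times\{0\}$, $s\in S$, that stay bounded as $\sigma\to0$ and satisfy $\langle e_s,v_t\rangle=\delta_{st}$ for $t\le p+1$. Since $e_s\perp\Lambda n_0$, the $\xi$-component of $e_s$ is $O(\sigma^2)$. Add the rows

$$\ell_s(w)=\eta\Big(\langle e_s,w_1-w\rangle-\tfrac12+\sigma\sum_{i=1}^p z_i\Big),\qquad s\in S .$$

Here $\eta>0$ is independent of $\sigma$, and so small that the squared norms of all the normals sum to at most $1$. For small $\sigma$ we have $\ell_s(0)<0$, as the model requires.

Let $t\notin S$. On the ray from $w_1$ in the direction $-v_t$, every added row equals $-\eta/2$. The iterates therefore stay on a bounded part of this ray, and (4.1) proves part 3.

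Let $s\in S$. Then $w_2=w_1-v_s$ and $\ell_s(w_2)=\eta/2$. As long as $\ell_s(w_k)\ge\eta/4$, every $z$-component of $g_k$ is at least $\eta^2\sigma/4$. Lemma 3(3), with $\mu_i=i/p$, then shows that $\zeta$ changes by $O(\sigma)\|w_{k+1}-w_k\|$. The coefficients of $\xi$ and $z$ in $\ell_s$ are $O(\sigma)$. Hence, for a constant $K'$,

$$|\ell_s(w_{k+1})-\ell_s(w_k)|\le K'\sigma\|w_{k+1}-w_k\| .$$

By (2.3), $\ell_s(w_{2+t})\ge\eta/4$ whenever $K'\sigma\sqrt t\le\eta/4$. This proves part 4.

The iterates considered form a bounded set. So Lemma 2 applies with the $2p+1$ columns of $(I-\sum n_in_i^T)^{1/2}$ as the $\tilde n_l$, and with $\tilde c_l$ large. It gives a system satisfying parts 1 and 2. □

For example, there are systems with 13 unknowns on which $s=2,4,6$ stagnate as long as we please, while every other $s$ converges rapidly.

## 5 Failure of convergence in $\ell^2$

**Theorem 3** *For every integer $s\ge2$ there are an injective operator $A$ on $\ell^2$ with $\|A\|=1$, and vectors $b,x_1\in\ell^2$, such that $x=0$ solves (1.1), but IFM($s$) satisfies*

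$$\tfrac45\le\|(b-Ax_k)_+\|\le1\qquad\text{for all }k .$$

The construction uses a chain of inequalities $0\ge X_1\ge X_2\ge\cdots$, started with $X_1=0.9$. Each $X_j$ moves far more slowly than its predecessor. In stage $j$, an auxiliary variable $V_j$ with a tiny singular value rises almost to $X_j$ and is then frozen. It holds $X_j$ up until $X_{j+1}$ has risen almost to the same height. Then $V_j$ is released, and the next stage begins before $X_{j+1}$ has had time to fall appreciably. The losses of height are summable. Freezing and release are timed by separate clock variables.

*Proof* We use the diagonal model and divide the argument into five steps.

**Step 1: The rows.** Put

$$M_1=1000,\qquad M_{j+1}=M_j^4,\qquad \omega_j=1/M_j,$$

$$\alpha_1=1,\qquad \alpha_j=M_j^{14}\ \ (j\ge2),\qquad \beta_j=\alpha_j+2M_j^8 .$$

*Stage $j$* consists of the iterations $w_k\mapsto w_{k+1}$ with $\alpha_j\le k<\alpha_{j+1}$. Those with $k<\beta_j$ are called *open*, and the others *blocked*.

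For each $j\ge1$, the vector $w$ has the following coordinates.

| Coordinate | Eigenvalue of $\Lambda$ | Value at $k=1$ |
|---|---|---|
| $M_j^6X_j$ | $1$ | $X_1=0.9$, and $X_j=0$ for $j>1$ |
| $M_j^2V_j$ | $\lambda_j$ | $V_j=0$ |
| $\omega_jC_j,\ \omega_jC_j'$ | $1$ | $C_j=C_j'=1$ |
| $z_{j,i}$, $1\le i<s$ | $\mu_{j,i}$ | $z_{j,i}=0$ |

The main rows are $X_1$ and, for $j\ge1$,

$$\begin{aligned}
P_j&=M_j(X_{j+1}-X_j), & D_j&=\omega_j(X_j-X_{j+1}),\\
Q_j&=M_j(V_j-X_j), & E_j&=\omega_j(X_j-V_j-2X_{j+1}-\omega_j),\\
&& N_j&=\omega_j^4(V_j-X_{j+2}-\omega_j).
\end{aligned}$$

To define the clock rows, put

$$a_j=1/\alpha_{j+1},\qquad a_j'=1-(1-a_j)^2,\qquad \delta_j=4^{-s}a_j^3,$$

$$p_j=(1-a_j)^{\beta_j-3/2},\qquad q_j=(1-a_j)^{\alpha_{j+1}-3/2}.$$

The clock rows are $\sqrt{a_j}\,\omega_jC_j$, $\sqrt{a_j'}\,\omega_jC_j'$ and

$$B_j=\delta_j\Big[(p_j+q_j)C_j-C_j'-p_jq_j-\delta_j\sum_iz_{j,i}\Big].$$

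The constants $c_i$ of all these rows are nonnegative and square summable, and $\|y_1\|\le1$.

A normal $n$ with $t$ nonzero entries has $2^{t-1}$ variants obtained by changing signs of entries, counted up to an overall sign and including $n$ itself. Their outer products sum to the diagonal matrix whose entries are $2^{t-1}$ times the squared entries of $n$. Sum these matrices over all rows. Every diagonal entry of the result is less than $1$, for the following reasons.

- Each $X_j$ or $V_j$ occurs in at most nine rows. These rows have $t\le3$, and their normals have entries of modulus at most $10^{-3}$.
- For a coordinate of the $j$th clock group, the sum is at most $2a_j+2^s(2\delta_jM_j)^2$.

Take as the $\tilde n_l$ all variants other than the normals themselves, together with negative multiples of the unit vectors that complete the sum to $I$. In particular $\sum n_in_i^T\preceq I$, so (2.3) holds.

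**Step 2: The eigenvalues.** Put

$$\gamma_j=\tfrac12\omega_{j+1}a_{j+1},\qquad \tau_j=\min\{\gamma_j,\ \delta_j^3a_j/25\},\qquad \theta_j=10^{-3}2^{-j}a_j\gamma_j^2 .$$

Choose distinct $\mu_{j,1},\dots,\mu_{j,s-1}\in(0,\theta_j]$. Then choose a strictly decreasing sequence $\lambda_j\in(0,\theta_{j+1}]$. We take $\lambda_j$ so small that parts 2 and 3 of Lemma 3, with the nodes $1,\mu_{j,1},\dots,\mu_{j,s-1}$, $\tau=\tau_j$ and $\eta=\lambda_j$, yield

$$\varphi(\mu_{j,i})\ge0,\qquad |\varphi(\lambda)|\le a_j\omega_{j+1}^3\quad(0\le\lambda\le\lambda_j). \tag{5.1}$$

Call $V_i$ *idle* at time $k$ if $g_k$ vanishes at its coordinate. We prove the following statements for every $k$, where $j$ is the stage containing $k$.

- **(H1)** $C_{j+1}\ge1/2$. If $k$ is blocked, then $B_j\ge\delta_ja_j/25$ and all other $B_i$ are negative. If $k$ is open, then all $B_i$ are negative.
- **(H2)** If $k$ is open, then $V_i$ is idle for $i\notin\{j-1,j\}$. If $k$ is blocked, then $V_i$ is idle for $i\notin\{j,j+1\}$.
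- **(H3)** $X_i\ge0$ and $V_i\ge-\omega_i^3$ for all $i$.

They hold at $k=1$. In Steps 3 and 4, each assertion about $w_k$ is derived from properties of the iterations before $k$. These two steps therefore form a single induction on $k$.

We first record what (H1) and (H2) imply for an iteration of stage $j$. The coordinate of $C_{j+1}$ gives the eigenvalue $1$ a weight of at least $\gamma_j$. Every other eigenvalue present is at most $\theta_j$. Lemma 3(2) gives $|\varphi_k(1)-1|\le10^{-3}2^{-j}a_j$. Since stage $j$ has fewer than $1/a_j$ iterations,

$$\sum_k|\varphi_k(1)-1|\le10^{-3}. \tag{5.2}$$

In an open iteration only $1,\lambda_{j-1},\lambda_j$ can be present. By Lemma 3(1), those that are present satisfy

$$\varphi_k(\lambda_{j-1})\ge1,\qquad\varphi_k(\lambda_j)>0,\qquad \varphi_k(\lambda_j)=1\ \text{ if $V_{j-1}$ is idle or $j=1$}. \tag{5.3}$$

In a blocked iteration, $B_j$ gives each $\mu_{j,i}$ a weight of at least $\tau_j$, so (5.1) applies. Hence the $z_{j,i}$ never decrease, and

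$$V_j\text{ and }V_{j+1}\text{ each move by at most }\omega_{j+1}^3\text{ in all blocked iterations of stage }j\text{ together}. \tag{5.4}$$

**Step 3: The clocks.** Fix $j$, omit it from the notation, and let $\hat C=(1-a)^{k-1}$. Apart from the contribution of $B$, an iteration applies the nonexpansive map $C\mapsto C-\varphi_k(1)aC_+$. The same holds for $C'$ with $a'\le2a$.

The row $B$ is positive in at most $1/a$ iterations. Its total contribution to $C$ or $C'$ is therefore at most $4\delta M^2/a\le10^{-3}a$. The $z_i$ move only in those iterations. By (5.2) and (2.3),

$$|C-\hat C|\le0.002a,\qquad |C'-\hat C^2|\le0.003a,\qquad \delta\sum_i|z_i|\le\delta\sqrt{s/a}\le0.001a .$$

Thus $B/\delta$ differs from $(p-\hat C)(\hat C-q)$ by less than $a/100$.

This product is positive exactly when $\beta_j\le k<\alpha_{j+1}$. We have $p>0.99$ and $0.36<q<0.38$, so one factor has modulus at least $0.3$. The exponents defining $p$ and $q$ are half-integers, so both factors have modulus at least $qa/2$. The product therefore has modulus at least $a/20$. This proves the claims on the $B_i$ in (H1). The estimate for $C$, applied with index $j+1$, gives $C_{j+1}\ge1/2$ throughout stage $j$.

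**Step 4: The main variables.** A row $\ell$ in which a variable has coefficient $c$ exerts the *force* $-c\,\ell_+$ on that variable. By (2.3), this force has modulus at most $|c|$. One iteration adds

$$\varphi_k(1)\,\omega_i^{12}\times(\text{total force})\ \text{ to }X_i,\qquad \varphi_k(\lambda_i)\,\omega_i^{4}\times(\text{total force})\ \text{ to }V_i .$$

In $t$ iterations, $X_i$ moves by at most $\omega_i^6\sqrt t$ and $V_i$ by at most $\omega_i^2\sqrt t$. Since the rows $X_1,P_i,Q_i$ are at most $1$,

$$X_i\ge X_l-0.002\quad(i<l),\qquad X_i\le1.01,\qquad V_i\le1.01. \tag{5.5}$$

The only downward forces on $X_i$ come from $P_{i-1}$, $D_i$ and $E_i$, where we set $P_0=X_1$ and $M_0=1$. Under (H3) they total at most $M_i^2X_i$, so $X_i$ remains nonnegative.

For $i\ge2$ and $k\le\beta_{i-1}$ we have

$$0\le X_i\le\omega_i^6\sqrt{\beta_{i-1}}\le\omega_i^4. \tag{5.6}$$

At these times $Q_i,E_i,N_i\le0$ if $V_i=0$. Hence $V_i$ is zero and idle for $k\le\beta_{i-1}$.

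Let $L_j=0.9-10\sum_{i<j}\omega_i$, so that $L_j>0.88$. We claim that at time $\alpha_j$,

$$X_j\ge L_j,\qquad |V_j|\le\omega_j^3,\qquad V_{j-1}\ge\tfrac12,\qquad 0\le V_i\le0.1\quad(i\le j-2). \tag{5.7}$$

Conditions with a nonpositive index are omitted, so (5.7) holds for $j=1$. Assume it for $j$, and write $\omega=\omega_j$, $M=M_j$, $L=L_j$.

*(a) The variable $X_j$ barely moves in the open iterations.* There are $2M^8$ of them, so $X_j\ge L-\omega$ up to time $\beta_j$. In (e) we show that for the rest of the stage

$$X_j\ge L-8\omega. \tag{5.8}$$

Whenever (5.8) holds, (5.5) gives $X_i>0.8$ for all $i\le j$.

*(b) The variable $X_{j+1}$ rises.* Suppose that (5.8) holds and $X_{j+1}\le L-9\omega$. Then $P_j<0$, and $D_j$ exerts an upward force of at least $\omega^3$ on $X_{j+1}$. The downward forces of $D_{j+1}$ and $E_{j+1}$ total at most $2\omega_{j+1}=2\omega^4$. The net force is at least $2\omega_{j+1}$. By (5.2), $X_{j+1}$ increases by at least $\omega_{j+1}^{13}$.

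*(c) The older variables $V_i$ are or become idle.* For $i\le j-2$, the bounds (5.5), (5.7) and $X_i,X_{i+1},X_{i+2}>0.8$ make $Q_i,E_i,N_i$ negative. These $V_i$ stay idle.

Let $j\ge2$ and put $r=V_{j-1}-X_{j+1}-\omega_{j-1}$. At time $\alpha_j$ we have $0<r<2$. While $r>0$, the row $E_{j-1}$ is negative, so no upward force acts on $V_{j-1}$. The row $N_{j-1}$ exerts the downward force $\omega_{j-1}^8r$. By (5.3), (5.6) and (b), an open iteration replaces $r$ by at most

$$(1-\omega_{j-1}^{12})r-\omega_{j+1}^{13}=(1-\omega^3)r-\omega^{52}.$$

Since $2(1-\omega^3)^{M^8-1}<\omega^{52}$, we reach $r\le0$ within $M^8$ iterations.

A single iteration moves $V_{j-1}$ by at most $\omega_{j-1}^2$. So at the first time when $r\le0$, we have $0<V_{j-1}\le2\omega_{j-1}$, and all three rows containing $V_{j-1}$ are nonpositive. By (b), $X_{j+1}$ does not return below its value at that time during the stage. Hence $V_{j-1}$ is idle for the rest of the stage.

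*(d) The variable $V_j$ rises.* Consider an open iteration with $V_j\le L-4\omega$. By (a) and (5.6), $Q_j<0$ and $E_j$ exerts an upward force of at least $\omega^3$ on $V_j$. The downward force of $N_j$ is at most $\omega^4$. By (5.3), $V_j$ increases.

In the last $M^8$ open iterations, (c) and (5.3) show that each such increase is at least $\omega^7/2$. So $V_j$ passes $L-4\omega$. As it moves by at most $\omega^2$ per iteration, $V_j\ge L-5\omega$ at time $\beta_j$.

*(e) The frozen variable $V_j$ holds $X_j$ up.* By (5.4), from time $\beta_j$ to time $\alpha_{j+1}$ we have

$$V_j\ge L-6\omega,\qquad |V_{j+1}|\le\omega_{j+1}^3 .$$

If $X_j\le L-7\omega$, then $Q_j$ exerts an upward force of at least $M^2\omega=M$ on $X_j$. The downward forces total at most $M_{j-1}+2<M$, so $X_j$ increases. A single iteration moves $X_j$ by less than $\omega$. Hence (5.8) holds up to time $\alpha_{j+1}$.

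The stage has more than $M_{j+1}^{13}$ iterations. By (b), $X_{j+1}$ passes $L-9\omega$ and afterwards stays above $L-10\omega=L_{j+1}$. This proves (5.7) for $j+1$. Along the way we have verified (H2) and (H3), so the induction is complete. By (a), $\|y_k\|\ge X_1>0.8$ for every $k$.

**Step 5: Passage to the system (1.1).** Choose the overall signs so that the variants of $P_j$ and $Q_j$ are the functions

$$-M_j(X_{j+1}+X_j),\qquad -M_j(V_j+X_j).$$

By (H3), these are at most $\omega_j^2$ on every iterate. By (H3), (5.5) and Step 3, the variants of the normals of $D_j,E_j,N_j,B_j$ satisfy $|\langle\tilde n_l,w_k\rangle|\le5\omega_j$. Finally, every coordinate of $w_k$ with index $j$ is at least $-2\omega_j$.

We may therefore take $\tilde c_l=5\omega_j$ for each $\tilde n_l$ with index $j$. The number of such vectors is bounded independently of $j$, so $\sum\tilde c_l^2<\infty$. The vector $w_1\in\ell^2$ lies in the eigenspace of the eigenvalue $1$, so $x_1=w_1$. Lemma 2 now gives the required system. Since $A^TA=\Lambda$, the operator $A$ is injective and has norm $1$. □

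*Remark 2* By (2.1), $A^Ty_k\to0$ also in this example. Hence the outer test $\|A^Ty_k\|\le\delta\|A\|\|y_k\|$ is eventually passed for every $\delta>0$. The method then reports a residual of norm at least $4/5$ as optimal for a consistent system.

## 6 Concluding remarks

Algorithms IFM(1) and FM have a convergence bound independent of dimension and conditioning. By Theorem 2, no IFM($s$) with $2\le s<\infty$ has a bound tending to zero that depends only on $s$, $k$, $\|A\|$ and $\|x_1-x^*\|$. By Theorems 1 and 3, the convergence of residuals proved in [12] for matrices extends to all solvable problems on $\ell^2$ exactly when $s=1$. A fixed positive inner tolerance restores it for every $s$, so that tolerance acts as a regularization parameter.

The examples are worst cases in exact arithmetic, and they do not conflict with the good performance of small $s$ reported in [12]. Two questions remain. The operator in Theorem 3 is not compact, and we do not know whether a compact example exists. The exponent in Theorem 1 is very small for the tolerances used in practice, and we do not claim that it is sharp.
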